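# Optimal Query Bounds for Learning Cluster Centroids via Same-Cluster Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task, introduced by Li, Song and Zhang, of finding the significant clusters of a hidden partition, with a $(1+\epsilon)$-approximate centroid for each, from same-cluster queries. The number $m$ of clusters is unknown, and the partition need not optimize any objective. Their main theorem claims $\tilde O(\epsilon^{-4}KL^2)$ queries, where $K\le L\le m$ count the recovered and the discovered clusters. We show that this theorem needs a hypothesis, since two clusters can already force linearly many queries. Under the inequality on which its proof relies, we reduce the bound to $\tilde O(\epsilon^{-2}KL+\epsilon^{-3}K)$. For clusterings of bounded overlap we prove that the query complexity is $\tilde\Theta(m^2+(m/\epsilon)^{3/2}+m/\epsilon^2)$. For arbitrary clusterings we obtain a covering version of the guarantee with $\tilde O(\epsilon^{-1}KL+\epsilon^{-2}K)$ queries.

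**Keywords:** clustering; same-cluster oracle; query complexity

## 1 Introduction

The grouping that a user wants is often not determined by the geometry of the data. Ashtiani et al. [3] proposed letting a clustering algorithm ask an expert whether two points belong together, and Ailon et al. [1] used such *same-cluster queries* to approximate the $k$-means objective. Li, Song and Zhang [12] then considered an expert whose clustering is arbitrary and has an unknown number of parts. Their main theorem [12, Theorem 12] states that all significant clusters and their approximate centroids can be found with $\tilde O(\epsilon^{-4}KL^2)$ queries. Two questions remain.

1. The analysis in [12] borrows an inequality that was proved in [1] for optimal $k$-means clusterings, and that can fail for other partitions. For which clusterings can the task be solved with a number of queries independent of the size of the data?

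2. The bound is cubic in the number of clusters and quartic in $1/\epsilon$, and [12] gives no lower bound. What is the true query complexity?

We show that some hypothesis is necessary, and we determine the query complexity up to logarithmic factors under a simple geometric one.

**Problem Setup.** The algorithm is given a finite set $X\subset\mathbb R^d$ and $\epsilon\in(0,1]$. The set has a hidden partition $X_1,\dots,X_m$, and a query reveals whether two points lie in the same part. Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
| $m$ | number of clusters, unknown to the algorithm |
| $n_i,\ \mu_i$ | size and centroid of $X_i$ |
| $\Delta_i,\ \sigma_i^2$ | $\sum_{x\in X_i}\lVert x-\mu_i\rVert^2$ and $\Delta_i/n_i$ |
| $I,\ \Delta_I$ | set of recovered (output) clusters, and $\sum_{i\in I}\Delta_i$ |
| $K$ | final size of $I$ |
| $L$ | number of discovered clusters, i.e., those containing a sampled point |

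*Table 1: Notation. As in [12], $K$ and $L$ depend on the run, and $K\le L\le m$.*

**Definition 1 (cost; good center).** Let $\Phi(Y,C)=\sum_{x\in Y}\operatorname{dist}(x,C)^2$, where $\operatorname{dist}(x,\emptyset)=2\operatorname{diam}(X)+1$. A point $c$ is an *$\epsilon$-good center* of $X_i$ if $\Phi(X_i,c)\le(1+\epsilon)\Delta_i$. Equivalently, $\|c-\mu_i\|^2\le\epsilon\sigma_i^2$.

**Definition 2 (recovery problem [12]).** Output a set $I$ of clusters, each named by one of its points, and an $\epsilon$-good center $\tilde\mu_i$ for every $i\in I$. The clustering must be *$\epsilon$-reducible* with respect to $I$, meaning that
$$\Phi\big(X_\ell,\{\mu_i\}_{i\in I}\big)\le\epsilon\Delta_I\qquad\text{for all }\ell\notin I .$$

The borrowed inequality is the first lemma of Appendix B of [12]. It asserts that
$$\frac{\operatorname{dist}(x,C)^2}{\Phi(X_j,C)}\ \ge\ \frac{\epsilon}{64\,n_j}\qquad\text{for all }x\in X_j, \tag{$\star$}$$
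where $C$ consists of $\epsilon$-good centers of clusters other than $j$. We say that a clustering *satisfies* $(\star)$ if this holds for every $j$ and every such $C$ with $\Phi(X_j,C)>0$. We also use a related parameter that does not involve $\epsilon$.

**Definition 3 (overlap).** A clustering has *overlap at most* $\kappa\ge1$ if
$$\|x-\mu_j\|^2+\sigma_i^2+\sigma_j^2\le\kappa\,\|x-\mu_i\|^2\qquad\text{for all }i\ne j\text{ and }x\in X_j .$$

The overlap is finite unless a point coincides with the centroid of another cluster. Clusters of bounded overlap may be completely intermingled. For example, any partition of a set of unit vectors whose centroids have norm at most $1/2$ has overlap at most $17$. Overlap at most $1/(4\epsilon)$ implies $(\star)$; see Lemma 7.

**Our Contributions.** Throughout, $\tilde O$ hides factors polylogarithmic in $L$, $\kappa$, $1/\epsilon$ and the inverse failure probability. None of our query upper bounds depends on $|X|$ or $d$.

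- *Bounded overlap.* We solve the recovery problem with $\tilde O(L^2+(L/\epsilon)^{3/2}+K/\epsilon^2)$ queries (Theorem 11), and we show that $\Omega(m^2+(m/\epsilon)^{3/2}+m/\epsilon^2)$ are necessary (Theorem 14). In terms of $m$, the bound of [12] is $\tilde O(m^3/\epsilon^4)$.

- *Clusterings satisfying $(\star)$.* We solve the recovery problem with $\tilde O(\epsilon^{-2}KL+\epsilon^{-3}K)$ queries (Corollary 6). This beats both the bound stated in [12] and the bound $\tilde O(\epsilon^{-4}K^2L)$ with which its proof ends. The term $\epsilon^{-3}K$ is necessary (Remark 2).

- *Arbitrary clusterings.* Here the recovery problem needs $\Omega(|X|)$ queries even for $m=2$ (Theorem 12), so the theorem of [12] does not hold in its stated generality. A covering version does hold. With $\tilde O(\epsilon^{-1}KL+\epsilon^{-2}K)$ queries we find centers that cover each $X_i$, $i\in I$, at cost at most $(1+\epsilon)\Delta_i$, and each other cluster at cost at most $\epsilon\Delta_I$ (Theorem 5).

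The algorithms run in polynomial time. Where overlap is assumed, they are given an upper bound on it. We treat only noiseless oracles.

**Related Work.** When the oracle follows an optimal $k$-means clustering and $k$ is known, Ailon et al. [1] obtain a $(1+\epsilon)$-approximation with $O(k^9/\epsilon^4)$ queries. Chien et al. [7] use $O(k^3/\epsilon)$ queries when no cluster is small. Gamlath et al. [9] also label most points correctly, at a cost that grows with the dimension. These works target the total cost, whereas Definition 2 measures each centroid against the variance of its own cluster.

Exact recovery under margin conditions is studied in [3, 6]. Definition 3 resembles center proximity [4], but it allows a point to be closer to another centroid than to its own. We know of no later improvement of [12].

Several of our tools are known. Recovering clusters in rounds by $D^2$-sampling [2] follows [1, 12], and the summable failure probabilities follow [12]. Truncated importance sampling was analyzed by Ionides [11]. We amplify success probabilities by the median method of Nemirovsky and Yudin [14] (see also [10]), and Bertolotti et al. [5] use median-of-means estimators for centroids under uniform sampling. The greedy selection of balls in Section 4 is adapted from Mettu and Plaxton [13]. Lemma 13 uses the list-coloring recursion of Gamarnik and Katz [8].

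## 2 Preliminaries

**Definition 4 ($w$-sampling).** A *weight* is a function $w:\mathbb R^d\to[0,\infty)$ such that $\sqrt w$ is 1-Lipschitz. Write $w(Y)=\sum_{x\in Y}w(x)$. A *$w$-sample* equals $x\in X$ with probability $w(x)/w(X)$. The *mass* of cluster $j$ is $w(X_j)/w(X)$.

The choice $w=\operatorname{dist}(\cdot,C)^2$ gives $D^2$-sampling. To *classify* a sample, we compare it with one stored point from each cluster identified so far. This takes at most $L$ queries.

Let $\delta$ be the total failure probability. The $r$-th subroutine call is allowed to fail with probability $\delta/(2r^2)$, conditioned on the past, and "w.h.p." refers to this allowance. Within that call, $\Lambda$ denotes a sufficiently large constant multiple of $\log(2r^2/\delta)$, rounded up. In the first subroutine below, the argument of the logarithm is also divided by $\tau$.

**Heavy**$(w,\tau)$ classifies $\lceil\Lambda/\tau\rceil$ $w$-samples and returns the clusters that receive at least a $\tau/2$ fraction of them. If $\tau>1$ or $w(X)=0$, it returns $\emptyset$.

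**Next**$(w,R)$, for a set $R$ of clusters, classifies $\Lambda$ $w$-samples and returns $\bot$ if at least half lie in $R$. Otherwise the clusters outside $R$ that were hit become *candidates*. It then draws new samples one at a time, compares each with all candidates, and returns the first candidate to collect $\Lambda$ of them.

**Lemma 1.** *Heavy makes $\tilde O(L/\tau)$ queries. W.h.p. it returns every cluster of mass at least $\tau$ and no cluster of mass below $\tau/4$.*

**Lemma 2.** *W.h.p. Next makes $\tilde O(L)$ queries, and one of the following holds: it returns $\bot$ and $R$ has total mass at least $1/3$, or it returns a cluster outside $R$ of mass at least $1/(48L)$.*

Both lemmas are proved in Appendix A.

## 3 Basic Algorithm

**Algorithm.** The algorithms of [1, 12] turn $D^2$-samples into uniform samples by rejection. This discards most samples, and its validity rests on a lower bound such as $(\star)$ for every point.

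We keep every sample and weight it by the inverse of its probability. Points very near an existing center would then receive huge weights, so we cap the weights at a level read from the data. The cap introduces a bias, but only through points that the existing centers already cover cheaply. Algorithm 1 gives the details; $C_1$ and $C_2$ are large absolute constants.

> **Algorithm 1: Estimate**$(j,w,\epsilon,\kappa)$
>
> Samples from $X_j$ are obtained by drawing $w$-samples and testing each with one query.
>
> 1. Set $\eta\gets\epsilon/(C_1\kappa)$ and $N\gets\lceil C_2/\eta\rceil$.
> 2. Let $t_0$ be the $\Lambda$-th smallest value of $w$ among $\lceil2\Lambda/\eta\rceil$ samples from $X_j$. Set $t\gets t_0/16$ and $f(x)=1/\max\{w(x),t\}$.
> 3. Draw $\Lambda$ blocks of $N$ new samples from $X_j$. For each block compute $y=\sum f(x)x/\sum f(x)$ and $u=\frac1N\sum f(x)$.
> 4. Let $c$ be the block average $y$ that is the center of the smallest ball containing more than half of the block averages.
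> 5. Let $\hat p$ be the fraction of all draws that fell in $X_j$. Return $c$ and $\hat n=\hat p\,w(X)\cdot\operatorname{median}(u)$.

Algorithm 2 recovers one cluster per round. It stops when the recovered clusters hold a constant share of the mass and every other cluster is light.

> **Algorithm 2: The Basic Algorithm**$(\epsilon,\kappa)$
>
> 1. Set $I\gets\emptyset$.
> 2. Set $\tilde C\gets\{\tilde\mu_i\}_{i\in I}$ and $w\gets\operatorname{dist}(\cdot,\tilde C)^2$. If $w(X)=0$, stop.
> 3. Let $j$ be any member of Heavy$(w,\epsilon/6)\setminus I$. If there is none, let $j\gets$ Next$(w,I)$. If $j=\bot$, stop.
> 4. Let $\tilde\mu_j$ be the center returned by Estimate$(j,w,\epsilon,\kappa)$. Add $j$ to $I$ and go to Step 2.

**Analysis.** The proofs for this section appear in Appendix B. The accuracy of Estimate depends on how many points are sampled much more rarely than under the uniform distribution.

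**Definition 5 (hidden point).** Let $n_j\ge2$. A point $x\in X_j$ is *$(\epsilon,\kappa)$-hidden* under $w$ if
$$\frac{w(x)}{w(X_j)}<\frac{\gamma(x)}{\kappa\,n_j},\qquad\text{where}\quad \gamma(x)=\frac{\|x-\mu_j\|^2+\epsilon\sigma_j^2}{\|x-\mu_j\|^2+\sigma_j^2}\in[\epsilon,1].$$
A singleton cluster has no hidden point.

In particular, if $(\star)$ holds for the current centers, then no point is $(\epsilon,64/\epsilon)$-hidden. Part (a) of the next lemma requires no such assumption.

**Lemma 3.** *Let $\kappa\ge1$, let cluster $j$ have mass $p>0$, and let $h$ be the fraction of its points that are $(\epsilon,\kappa)$-hidden. W.h.p. Estimate makes $\tilde O(\kappa/(\epsilon p))$ queries, and:*

*(a) $\sum_{x\in X_j}\min\{w(x),\|x-c\|^2\}\le(1+\epsilon)\Delta_j$;*

*(b) if $h\le1/4$, then $\|c-\mu_j\|^2\le(\epsilon+O(h))\sigma_j^2$ and $n_j/8\le\hat n\le3n_j$.*

We rule out hidden points by a geometric test.

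**Lemma 4.** *If $x\in X_j$, $\kappa\ge1$ and $\|x-\mu_j\|^2+\epsilon\sigma_j^2\le\kappa w(x)$, then $x$ is not $(\epsilon,10\kappa)$-hidden.*

Lemmas 1–3 give a guarantee for every input.

**Theorem 5.** *For every clustering and every $\kappa\ge1$, with probability at least $1-\delta$, Algorithm 2 stops after $\tilde O(\kappa(\epsilon^{-1}KL+\epsilon^{-2}K))$ queries, and:*

*(a) $\Phi(X_i,\tilde C)\le(1+\epsilon)\Delta_i$ for every $i\in I$;*

*(b) $\Phi(X_\ell,\tilde C)\le\epsilon\Delta_I$ for every $\ell\notin I$;*

*(c) $\Phi(X_i,\tilde\mu_i)\le(1+\epsilon+O(h_i))\Delta_i$ for every $i\in I$ with $h_i\le1/4$, where $h_i$ is the fraction of $X_i$ that is $(\epsilon,\kappa)$-hidden in the round that recovers it.*

**Corollary 6.** *Run with accuracy $\epsilon/16$ and a suitable second parameter, Algorithm 2 solves the recovery problem with probability at least $1-\delta$ using*

*(i) $\tilde O(\epsilon^{-2}KL+\epsilon^{-3}K)$ queries, if the clustering satisfies $(\star)$;*

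*(ii) $\tilde O(\kappa(\epsilon^{-1}KL+\epsilon^{-2}K))$ queries, if the overlap is at most $\kappa\le1/\epsilon$;*

*(iii) $\tilde O(\epsilon^{-1}KL+\epsilon^{-2}K)$ queries, if every point is at least as close to its own centroid as to any other, and $\|\mu_i-\mu_j\|^2\ge\epsilon\sigma_i^2$ for all $i\ne j$.*

*Remark 1.* Case (iii) includes every optimal $m$-means clustering with $\mathrm{OPT}_{m-1}\ge(1+\epsilon)\mathrm{OPT}_m$. Indeed, assigning $X_i$ to $\mu_j$ adds $n_i\|\mu_i-\mu_j\|^2$ to the cost, and this must be at least $\epsilon\,\mathrm{OPT}_m\ge\epsilon\Delta_i$.

## 4 Improved Algorithm

In this section the overlap is at most $\kappa$, and $O_\kappa$ hides a factor $\kappa^{O(1)}$. Algorithm 2 may spend $L/\epsilon$ queries on each of $L$ clusters. To avoid this, we first compute *rough* centers, meaning $1/(4\kappa)$-good ones, whose accuracy does not depend on $\epsilon$. We then use them to choose which clusters to recover and how to sample each one.

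The choice rests on a trade-off. Suppose that $k$ rough centers cover $X$ at cost $W$.

- Recovering $s$ clusters with large $\Delta_i$ takes about $sk/\epsilon$ queries. It certifies that $\epsilon\Delta_I$ is at least about $\lambda=\epsilon sW/k$.
- It then suffices to cover every other cluster at cost $\lambda$. The further clusters needed for this can be given mass about $\lambda/W$, in an amortized sense, by deleting the rough centers near them. Each takes about $W/(\lambda\epsilon)=k/(s\epsilon^2)$ queries.

With about $k$ further clusters, the two costs balance at $s=\sqrt{k/\epsilon}$.

The algorithm maintains a set $R$ of clusters with rough centers $c_i$ and size estimates $\hat n_i$. For the current $R$ and $\lambda\ge0$, define the weight
$$w_\lambda(x)=\min_{i\in R}\big(\|x-c_i\|^2+\lambda/\hat n_i\big),$$
with $w_\lambda=\operatorname{dist}(\cdot,\emptyset)^2$ while $R$ is empty. There are two helper procedures.

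- **Rough**$(j,w)$ sets $(c_j,\hat n_j)\gets$ Estimate$(j,w,1/(4\kappa),40\kappa)$ and adds $j$ to $R$.
- **Cover**$(\lambda)$ repeats $j\gets$ Next$(w_\lambda,R)$ followed by Rough$(j,w_\lambda)$. It stops as soon as $w_\lambda(X)=0$ or $j=\bot$.

> **Algorithm 3: The Improved Algorithm**$(\epsilon,\kappa)$
>
> *Phase 1: fix the scale.*
> 1. Set $R\gets\emptyset$ and run Cover$(0)$. Store $v_1\gets w_0$, $W\gets v_1(X)$ and $k\gets|R|$. If $W=0$, output $R$ with its rough centers and stop.
> 2. Set $T\gets\max\{1/\epsilon,\sqrt{k/\epsilon}\}$, $s\gets\lceil k/(\epsilon T)\rceil$ and $\lambda\gets W/(10^5\kappa T)$.
> 3. Let $J$ consist of $s$ members of $R\,\cap$ Heavy$(v_1,1/(6k))$, or of all of them if there are fewer.
>
> *Phase 2: complete the rough centers.*
>
> 4. Run Cover$(\lambda)$ and store $v_2\gets w_\lambda$.
> 5. Run Rough$(j,v_2)$ for each $j\in$ Heavy$(v_2,\lambda/v_2(X))\setminus R$.
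>
> *Phase 3: choose the clusters.*
>
> 6. Store $v_3\gets w_0$ and set $H\gets R\,\cap$ Heavy$(v_3,\lambda/v_3(X))$.
> 7. Set $r_i\gets\sqrt{\lambda/\hat n_i}$ and $A\gets\emptyset$. Scan $j\in R$ in order of increasing $r_j$, adding $j$ to $A$ if $\|c_j-c_a\|>5r_j$ for all $a\in A$.
> 8. Set $I\gets J\cup H\cup A$.
>
> *Phase 4: estimate the centroids.* For each $j\in I$:
>
> 9. Let $\lambda_j$ be $2^{-14}W/(\kappa k)$ if $j\in J$, be $2^{-11}\lambda/\kappa$ if $j\in H\setminus J$, and be $\lambda$ otherwise. Set $\rho_j\gets\sqrt{\lambda_j/\hat n_j}$.
> 10. Set $C^{(j)}\gets\{c_i: i\in R,\ \|c_i-c_j\|>\rho_j\}$. Let $\tilde\mu_j$ be the center returned by Estimate$(j,\operatorname{dist}(\cdot,C^{(j)})^2,\epsilon,40\kappa)$.

The proofs for this section appear in Appendix C. We start with the basic properties of rough centers.

**Lemma 7.** *Let $i\ne j$, $x\in X_j$, and let $c_i$ be a rough center of $X_i$. Then*
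$$\|x-\mu_i\|\le2\|x-c_i\|\qquad\text{and}\qquad\|x-\mu_j\|^2+\sigma_i^2+\sigma_j^2\le4\kappa\|x-c_i\|^2 .$$
*If $c_j$ is a rough center of $X_j$, then $\|x-c_j\|^2\le8\kappa\|x-c_i\|^2$. If $\kappa\le1/(4\epsilon)$, the clustering satisfies $(\star)$.*

The next three lemmas assume that no subroutine call fails. The first gives correctness.

**Lemma 8.** *Every $c_j$ is rough, and $n_j/8\le\hat n_j\le3n_j$. Moreover, $\sum_{j=1}^m\Delta_j\le8\kappa W$, and the output solves the recovery problem.*

To count the queries in Phase 4, let $B_j=\{x\in X:\|x-c_j\|\le2\rho_j\}$, and let $p_j$ be the mass of cluster $j$ in Step 10.

**Lemma 9.** *For every $j\in I$, we have $1/p_j\le160\kappa\,\big(|B_j|/n_j+3W/\lambda_j\big)$.*

A single ball may contain many more than $n_j$ points, but the total is controlled.

**Lemma 10.** *Both $v_2(X)/\lambda$ and $\sum_{j\in I}|B_j|/n_j$ are $O_\kappa(T+L)$.*

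These lemmas yield our main upper bound.

**Theorem 11.** *If the overlap is at most $\kappa$, then with probability at least $1-\delta$, Algorithm 3 solves the recovery problem using*
$$\tilde O_\kappa\big(L^2+(L/\epsilon)^{3/2}+K/\epsilon^2\big)$$
*same-cluster queries.*

## 5 Lower Bounds

An algorithm *succeeds with $Q$ queries* on a class of inputs if, on each of them, it solves the recovery problem within $Q$ queries with probability at least $0.9$. Its running time is unrestricted. The proofs for this section appear in Appendix D.

**Theorem 12.** *Let $\epsilon<1$ and $n\ge2$. There is a set of $n+1$ points on the line such that any algorithm that succeeds on all its partitions into two clusters needs $Q\ge0.4\,n$.*

For bounded overlap, we build inputs with a randomly labeled background and many tight clusters. An algorithm must either estimate many background centroids, or check that no tight cluster has stray points in the background. The following lemma shows that both options are expensive.

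**Lemma 13.** *Let $g\ge40$ and $\beta\le0.1$. Give each point $v$ an independent label in $[g]$, equal to $\ell$ with probability proportional to $h_v(\ell)\in[e^{-\beta},e^\beta]$. Consider an algorithm that makes at most $Q$ same-label queries and then asks for the labels of at most $s$ points.*

*(a) The expected number of points involved in a positive answer is $O(Q/g)$.*

*(b) The Kullback–Leibler divergence of its view from its view under uniform labels is $O(\beta^2(Q/g+s))$.*

**Theorem 14.** *There are absolute constants $m_0$ and $\epsilon_0>0$ with the following property. Let $m\ge m_0$, $\epsilon\le\epsilon_0$ and $\kappa\ge50$. Any algorithm that succeeds on all inputs with at most $m$ clusters and overlap at most $\kappa$ needs*
$$Q=\Omega\big(m^2+\sqrt\kappa\,(m/\epsilon)^{3/2}+\kappa m/\epsilon^2\big).$$

*Remark 2.* For every fixed $\kappa\ge50$, Theorems 11 and 14 match up to logarithmic factors. The complexity is $m/\epsilon^2$ for $m\le\epsilon^{-1}$, is $(m/\epsilon)^{3/2}$ for $\epsilon^{-1}\le m\le\epsilon^{-3}$, and is $m^2$ beyond that.

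Taking $\kappa=1/(4\epsilon)$ and using Lemma 7 gives a lower bound of $\Omega(m^2+m^{3/2}/\epsilon^2+m/\epsilon^3)$ under $(\star)$. Hence Corollary 6(i) is optimal up to logarithmic factors for $m_0\le m\le1/\epsilon$, and so is Corollary 6(ii) for $\kappa\ge50$. For larger $m$, we leave the optimal dependence on $\kappa$ open.

## A Omitted Proofs in Section 2

### A.1 Proof of Lemma 1

At most $1/\tau$ clusters have mass at least $\tau$. The clusters of mass below $\tau/4$ can be merged greedily into at most $8/\tau+1$ groups, each of mass at most $\tau/4$. By Chernoff bounds and a union bound, w.h.p. each heavy cluster receives at least a $\tau/2$ fraction of the samples, and each group receives less. Every sample costs at most $L$ queries. ∎

### A.2 Proof of Lemma 2

By a Chernoff bound, w.h.p. the procedure returns $\bot$ if $R$ has mass above $2/3$, and does not return $\bot$ if $R$ has mass below $1/3$. It remains to analyze the second stage when the mass outside $R$ is at least $1/3$.

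Let $p_1$ be the largest number such that the clusters outside $R$ of mass at least $p_1$ have total mass at least $1/6$. W.h.p. one of them is a candidate, so the largest mass $p_0$ of a candidate is at least $p_1$. By the maximality of $p_1$, the clusters of mass at most $p_0$ have total mass at least $1/6$.

Fix the candidates. Chernoff bounds give the following w.h.p.

- No candidate collects $\Lambda$ of the first $\lfloor\Lambda/(2p_0)\rfloor$ new samples.
- The heaviest candidate collects $\Lambda$ of the first $\lceil2\Lambda/p_0\rceil$, and no candidate of mass below $p_0/4$ does.

So the returned cluster has mass at least $p_0/4$, and the procedure makes $O(\Lambda L+\Lambda^2/p_0)$ queries.

While fewer than $1/(12p_0)$ clusters have been hit, each sample hits a new cluster with probability at least $1/6-1/12=1/12$. Thus w.h.p. the first $\lfloor\Lambda/(2p_0)\rfloor$ samples hit at least $1/(12p_0)$ clusters. Hence $p_0\ge1/(12L)$, which gives both claims. ∎

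## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3

Write $Y=X_j$, drop the index $j$, and let $q(x)=w(x)/w(Y)$. The accepted samples are independent with law $q$. There are $\Theta(\Lambda\kappa/\epsilon)$ of them, so a Chernoff bound gives the query count and $\hat p\in[p/2,2p]$.

*The threshold.* Let $s_0$ and $s_1$ be the least values with $q(w\le s_0)\ge\eta/4$ and $q(w\le s_1)\ge\eta$. In Step 2, the expected number of samples with $w<s_0$ is at most $\Lambda/2+1$, and the expected number with $w\le s_1$ is at least $2\Lambda$. So w.h.p. $s_0\le t_0\le s_1$, which gives
$$q(w<t_0)\le\eta,\qquad q(w\le t_0)\ge\eta/4 .$$
Fix such a $t_0$, which is positive, and define
$$\theta(x)=\min\{1,w(x)/t\},\qquad n_\theta=\sum_{x\in Y}\theta(x),\qquad\omega(x)=\frac{w(Y)f(x)}{n_\theta}.$$
Then $q(x)\omega(x)=\theta(x)/n_\theta$. When $w(x)\le t_0$ we have $\theta(x)\ge w(x)/t_0$, so $n_\theta\ge\eta w(Y)/(4t_0)$. Therefore
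$$\omega(x)\le64/\eta\qquad\text{for all }x\in Y.\tag{B.1}$$

*The blocks.* For one block $x_1,\dots,x_N$, let $D=\frac1N\sum_i\omega(x_i)=w(Y)u/n_\theta$. It has mean $1$, and variance at most $64/C_2$ by (B.1). So $D\in[1/2,3/2]$ with probability at least $0.95$. Taking the median shows that w.h.p.
$$n_\theta/4\le\hat n\le3n_\theta.\tag{B.2}$$

Fix a point $z$ and a set $F\subseteq Y$ with $q(F)\le1/(20N)$. The vector $Z=\frac1N\sum_{i:x_i\notin F}\omega(x_i)(x_i-z)$ satisfies $\mathbb E\|Z\|^2\le E(z,F)$, where
$$E(z,F)=\Big\|\frac1{n_\theta}\sum_{x\in Y\setminus F}\theta(x)(x-z)\Big\|^2+\frac1{Nn_\theta}\sum_{x\in Y\setminus F}\theta(x)\omega(x)\|x-z\|^2 .$$
With probability at least $0.85$, the block avoids $F$, has $D\ge1/2$, and has $\|Z\|^2\le20E(z,F)$. In that case $y-z=Z/D$ has norm at most $r=\sqrt{80E(z,F)}$.

W.h.p. this happens for more than half of the blocks. The ball in Step 4 then has radius at most $2r$ and contains the average of one such block. Hence w.h.p.
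$$\|c-z\|^2\le9r^2=720\,E(z,F).\tag{B.3}$$
We apply (B.3) to two pairs $(z,F)$, both independent of the blocks.

*Part (a).* Let $\nu=\sum\theta(x)x/n_\theta$ and $\Delta_\theta=\sum\theta(x)\|x-\nu\|^2$, so that $\Delta_\theta\le\sum\theta(x)\|x-\mu\|^2\le\Delta$. Put
$$B=\{x\in Y:\|x-\nu\|^2>4w(x)\},\qquad S=\sum_{x\in B}\theta(x)\|x-\nu\|^2 .$$
The points with $\theta=1$ have $q$-probability at least $1/2$. By the Lipschitz property,
$$w(Y)\le2\sum\theta(x)w(x)\le4\big(\Delta_\theta+n_\theta w(\nu)\big).$$
If $x\notin B$ and $w(x)>0$, then $w(\nu)\le9w(x)$, and so
$$\omega(x)\|x-\nu\|^2\le4\Big(\frac{\Delta_\theta}{n_\theta}+w(\nu)\Big)\frac{\|x-\nu\|^2}{w(x)}\le\frac{16\Delta_\theta}{n_\theta}+36\|x-\nu\|^2 .$$
Points with $w(x)=0$ have $\theta(x)=0$, and on $B$ we use (B.1). The first term of $E(\nu,\emptyset)$ vanishes. Writing $e=\|c-\nu\|$, we obtain from (B.3), for large $C_2$,
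$$n_\theta e^2\le720\Big(\frac{52\Delta}{N}+\frac{64S}{C_2}\Big)\le\frac{\epsilon\Delta}4+\frac S8 .$$

The error caused by $B$ is repaid by the low weight of its points. For $x\in B$,
$$\|x-c\|^2-w(x)\ge\tfrac12\|x-\nu\|^2-e^2-\tfrac14\|x-\nu\|^2 .$$
Since $\sum\theta(x)\|x-c\|^2=\Delta_\theta+n_\theta e^2$, it follows that
$$\sum\theta(x)\min\{w(x),\|x-c\|^2\}\le\Delta_\theta+2n_\theta e^2-\frac S4\le\sum\theta(x)\|x-\mu\|^2+\frac{\epsilon\Delta}2.\tag{B.4}$$

We also claim that
$$\sum(1-\theta(x))w(x)\le\sum(1-\theta(x))\|x-\mu\|^2+\frac{\epsilon\Delta}2.\tag{B.5}$$

- Suppose $t_0\le4w(\mu)$. Every $x$ with $\theta(x)<1$ has $w(x)<w(\mu)/4$. Thus $\|x-\mu\|\ge\sqrt{w(\mu)}-\sqrt{w(x)}\ge\sqrt{w(x)}$, and (B.5) follows.
- Suppose $t_0>4w(\mu)$. Every $x$ with $w(x)\ge t_0$ has $\|x-\mu\|\ge\sqrt{w(x)}/2$. These points carry at least half of $w(Y)$, so $w(Y)\le8\Delta$. The left side of (B.5) is then at most $\eta w(Y)\le\epsilon\Delta/2$.

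Adding (B.4) and (B.5) proves (a).

*Part (b).* If $n=1$, then $c=\mu$ and $n_\theta=1$, and we are done by (B.2). Otherwise let $Y_0$ be the set of hidden points, and let $Y_1$ be the set of other points with $\theta<1$. By Definition 5,
$$\sum_{x\in Y_1}\gamma(x)\le\kappa n\,q(Y_1)\le\epsilon n/C_1 .$$
Since $\gamma\ge\epsilon$, this gives $|Y_1|\le n/4$. Hence $n/2\le n_\theta\le n$, and (B.2) gives the bounds on $\hat n$.

We have $\|x-\mu\|^2\le\gamma(x)(\|x-\mu\|^2+\sigma^2)$. So Cauchy–Schwarz yields
$$\sum_{x\in Y_1}\|x-\mu\|\le n\sigma\sqrt{2\epsilon/C_1},\qquad\sum_{x\in Y_0}\|x-\mu\|\le n\sigma\sqrt h .$$

Let $F=\{x\in Y_0:\omega(x)>40hN\}$, which is empty if $h=0$. From $q(x)\le2/(n\omega(x))$ and $|F|\le hn$ we get $q(F)\le1/(20N)$.

The vectors $x-\mu$ sum to zero over $Y$, and every point outside $Y_0\cup Y_1$ lies outside $F$ and has $\theta=1$. So the first term of $E(\mu,F)$ is at most
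$$\Big(\frac2n\sum_{x\in Y_0\cup Y_1}\|x-\mu\|\Big)^2\le(16\epsilon/C_1+8h)\sigma^2 .$$
A point that is not hidden has $\omega(x)\le2\kappa/\gamma(x)$, and hence $\omega(x)\|x-\mu\|^2\le2\kappa(\|x-\mu\|^2+\sigma^2)$. So the second term is at most
$$\frac2{Nn}(4\kappa\Delta+40hN\Delta)\le(8\epsilon/C_1+80h)\sigma^2 .$$
With $C_1=720\cdot24$, inequality (B.3) proves (b). ∎

### B.2 Proof of Lemma 4

Let $a=\|x-\mu_j\|^2+\epsilon\sigma_j^2\le\kappa w(x)$. The Lipschitz property gives $w(\mu_j)\le4\kappa w(x)$ and $w(X_j)/n_j\le2\sigma_j^2+2w(\mu_j)$. Thus
$$a\,w(X_j)/n_j\le(2\kappa\sigma_j^2+8\kappa a)\,w(x)\le10\kappa\big(\|x-\mu_j\|^2+\sigma_j^2\big)w(x).$$
This rearranges to $w(x)/w(X_j)\ge\gamma(x)/(10\kappa n_j)$. ∎

### B.3 Proof of Theorem 5

The failure allowances sum to less than $\delta$, so assume that no call fails. There are $K+1$ rounds. By Lemmas 1 and 2, Step 3 takes $\tilde O(L/\epsilon)$ queries, and any cluster it selects has mass $\Omega(\min\{\epsilon,1/L\})$. Step 4 then takes $\tilde O(\kappa\epsilon^{-1}(L+\epsilon^{-1}))$ queries. This gives the query bound.

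Parts (a) and (c) follow from Lemma 3, because adding centers never increases a cost. In the first round, the minimum in Lemma 3(a) equals $\|x-c\|^2$, since $c$ lies in the convex hull of $X$.

Part (b) is trivial if the final $w(X)$ is zero. Otherwise every $\ell\notin I$ has mass below $\epsilon/6$, and $I$ has mass at least $1/3$. By (a),
$$\Phi(X_\ell,\tilde C)\le\frac\epsilon2\sum_{i\in I}\Phi(X_i,\tilde C)\le\epsilon\Delta_I.\qquad∎$$

### B.4 Proof of Corollary 6

In each case we find $\kappa'$ such that, whenever $i\ne j$, $n_j\ge2$ and $x\in X_j$,
$$\|x-\mu_j\|^2+\epsilon\sigma_j^2\le\kappa'\|x-\mu_i\|^2\qquad\text{and}\qquad\epsilon\sigma_i^2\le4\|x-\mu_i\|^2.\tag{B.6}$$

(i) With $C=\{\mu_i\}$, inequality $(\star)$ gives $\sigma_j^2+\|\mu_i-\mu_j\|^2\le(64/\epsilon)\|x-\mu_i\|^2$. By the triangle inequality, the first part of (B.6) holds with $\kappa'=130/\epsilon$. Also, $x$ is not an $\epsilon$-good center of $X_i$, since otherwise $C=\{x\}$ would violate $(\star)$. This gives the second part.

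(ii) Take $\kappa'=\kappa$.

(iii) Here $\|x-\mu_i\|\ge\|\mu_i-\mu_j\|/2$, so $\kappa'=5$ works.

Run Algorithm 2 with parameters $(\epsilon/16,\,40\kappa')$. By (B.6), an $(\epsilon/16)$-good center $c$ of $X_i$ satisfies $\|x-\mu_i\|\le2\|x-c\|$ for all $x$ as above.

Suppose that all centers found so far are $(\epsilon/16)$-good. Then Lemma 4, applied with $4\kappa'$, shows that the next cluster has no hidden point. Lemma 4 also applies to the constant weight of the first round. By Theorem 5(c) and induction, every center is $(\epsilon/16)$-good.

Now let $\ell\notin I$. If $n_\ell\ge2$, then $\Phi(X_\ell,\{\mu_i\}_{i\in I})\le4\Phi(X_\ell,\tilde C)\le\epsilon\Delta_I/4$. If $n_\ell=1$, the same cost is at most $2\Phi(X_\ell,\tilde C)+2\max_{i\in I}\|\tilde\mu_i-\mu_i\|^2\le\epsilon\Delta_I/4$. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 7

Definition 3 gives $\|c_i-\mu_i\|^2\le\sigma_i^2/(4\kappa)\le\|x-\mu_i\|^2/4$. This proves the first inequality, and Definition 3 then gives the second. The third follows from $\|x-c_j\|^2\le2(\|x-\mu_j\|^2+\sigma_j^2)$.

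If $\kappa\le1/(4\epsilon)$, every $\epsilon$-good center is rough. For nonempty $C$ as in $(\star)$ and $x\in X_j$, let $c\in C$ be nearest to $x$. Then
$$\Phi(X_j,C)/n_j\le\sigma_j^2+\|\mu_j-c\|^2\le\sigma_j^2+2\|x-\mu_j\|^2+2\|x-c\|^2\le10\kappa\|x-c\|^2,$$
and $10\kappa\le64/\epsilon$. The case $C=\emptyset$ is trivial. ∎

### C.2 Proof of Lemma 8

*The estimates.* We use induction over the calls to Estimate. The weight used for cluster $j$ is at least $\operatorname{dist}(\cdot,C)^2$ for some set $C$, possibly empty, of rough centers of other clusters. By Lemmas 7 and 4, no point of $X_j$ is hidden with parameter $40\kappa$. So Lemma 3(b) shows that $c_j$ is rough, that $\hat n_j$ is in the stated range, and that $\tilde\mu_j$ is $\epsilon$-good.

*The total cost.* At any time, Lemma 7 gives
$$w_0(X_j)\le\Phi(X_j,c_j)\le\min\{2\Delta_j,\ 8\kappa\,w_0(X_j)\}\qquad\text{for }j\in R,\tag{C.1}$$
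and $\Delta_j\le4\kappa\,w_0(X_j)$ for $j\notin R$. Summing at the end of Step 1 gives $\sum_j\Delta_j\le8\kappa W$.

If $W=0$, all clusters are singletons, all rough centers are exact, and every point is a center. The output is then correct. From now on assume $W>0$.

*A lower bound on $\Delta_I$.* Under $v_1$, the clusters found in Step 1 have total mass at least $1/3$. Those of mass at least $1/(6k)$ therefore have total mass at least $1/6$. By Lemma 1, the mass of $J$ is at least $\min\{1/6,\,s/(24k)\}\ge1/(24\epsilon T)$. By (C.1),
$$\epsilon\Delta_I\ge\epsilon\Delta_J\ge\frac W{48T}.\tag{C.2}$$

*Reducibility.* Let $R$ and $w_\lambda$ have their final values, and let $\ell\notin I$.

- If $\ell\notin R$, Step 5 guarantees $w_\lambda(X_\ell)\le v_2(X_\ell)<\lambda$.
- If $\ell\in R$, then $\ell\notin H$ gives $v_3(X_\ell)<\lambda$. By (C.1), $w_\lambda(X_\ell)\le\Phi(X_\ell,c_\ell)+8\lambda\le16\kappa\lambda$.

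By Step 7, every $c_i$ is within $5r_i$ of some $c_a$ with $a\in A$. Since $(\|x-c_i\|+5r_i)^2\le26(\|x-c_i\|^2+r_i^2)$, we get $\operatorname{dist}(x,\{c_a\}_{a\in A})^2\le26\,w_\lambda(x)$.

As $\ell\notin A$, Lemma 7 lets us replace each $c_a$ by $\mu_a$ at the cost of a factor $4$. Using (C.2),
$$\Phi(X_\ell,\{\mu_i\}_{i\in I})\le4\cdot26\cdot16\,\kappa\lambda\le\frac W{48T}\le\epsilon\Delta_I.\qquad∎$$

### C.3 Proof of Lemma 9

Let $U$ be the set of points having a nearest rough center outside $C^{(j)}$, that is, within $\rho_j$ of $c_j$. Every $x\in U\setminus B_j$ has $v_3(x)>\rho_j^2$. Since $v_3(X)\le W$,
$$|U|\le N_j:=|B_j|+W/\rho_j^2 .$$
We have $W/(\rho_j^2n_j)\le3W/\lambda_j$, so it suffices to show that $1/p_j\le160\kappa N_j/n_j$.

If $C^{(j)}=\emptyset$, then $U=X$ and the sampling is uniform, so the claim holds. Otherwise put $w=\operatorname{dist}(\cdot,C^{(j)})^2$ and $r=\operatorname{dist}(c_j,C^{(j)})>\rho_j$. Outside $U$ we have $w=v_3$, and on $U$ we have $\sqrt{w}\le\sqrt{v_3}+2r$. Thus
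$$w(X)\le2W+8r^2|U|\le10r^2N_j .$$
For $x\in X_j$, Lemma 7 gives $r\le\sqrt{w(x)}+\|x-c_j\|\le4\sqrt{\kappa\,w(x)}$. Hence $w(X_j)\ge n_jr^2/(16\kappa)$, and the claim follows by division. ∎

### C.4 Proof of Lemma 10

When Cover$(\lambda)$ stops, $R$ has mass at least $1/3$ under $v_2$. Each $i\in R$ has $v_2(X_i)\le2\Delta_i+8\lambda$. By Lemma 8, $v_2(X)\le48\kappa W+24\lambda L$, which is the first claim.

By Lemma 1 and (C.1), $\Delta_j\ge W/(48k)$ for $j\in J$, and $\Delta_j\ge\lambda/8$ for $j\in H$. In both cases $\lambda_j\le\Delta_j/(256\kappa)$, so $(2\rho_j)^2\le\sigma_j^2/(8\kappa)$. By Lemma 7, every point of another cluster has squared distance at least $\sigma_j^2/(4\kappa)$ from $c_j$. Thus $B_j\subseteq X_j$, and $J\cup H$ contributes at most $L$ to the sum.

Every remaining $j\in I$ lies in $A$ and has $\rho_j=r_j$. By Step 7, the corresponding sets $B_j$ are disjoint.

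We claim that the final $w_\lambda$ is at least $r_j^2/9$ on each such $B_j$. Otherwise there are $x\in B_j$ and $i\in R$ with $\|x-c_i\|<r_j/3$ and $r_i<r_j/3$. Then $i$ was scanned before $j$, so $A$ already contained some $a$ with $\|c_i-c_a\|\le5r_i$ when $j$ was scanned. This gives $\|c_j-c_a\|<(2+\frac13+\frac53)r_j=4r_j$, contradicting $j\in A$.

Summing over these $j$,
$$\sum_j\frac{|B_j|}{n_j}\le\frac3\lambda\sum_j|B_j|\,r_j^2\le\frac{27\,w_\lambda(X)}\lambda\le\frac{27\,v_2(X)}\lambda=O_\kappa(T+L).\qquad∎$$

### C.5 Proof of Theorem 11

With probability at least $1-\delta$ no call fails, and then Lemma 8 gives correctness.

The two runs of Cover have at most $L+2$ iterations in total. By Lemmas 2 and 3, each takes $\tilde O_\kappa(L)$ queries. By Lemma 10 and $v_3(X)\le W$, all three calls to Heavy have $1/\tau=O_\kappa(T+L)$. Step 5 makes at most $L$ calls to Rough, each taking $\tilde O_\kappa(T+L)$ queries. So Phases 1–3 take $\tilde O_\kappa(L^2+LT)$ queries.

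We have $W/\lambda_j=O_\kappa(k)$ for $j\in J$, and $W/\lambda_j=O_\kappa(T)$ for the other $j\in I$. By Lemmas 3, 9 and 10, Phase 4 takes
$$\tilde O_\kappa\Big(\frac1\epsilon\sum_{j\in I}\frac1{p_j}\Big)=\tilde O_\kappa\Big(\frac{L+sk+KT}\epsilon\Big)$$
queries. The theorem follows from $k,K\le L$, $\ s\le2\sqrt{k/\epsilon}$ and $T\le1/\epsilon+\sqrt{L/\epsilon}$. ∎

## D Omitted Proofs in Section 5

We stop every algorithm, without output, if it attempts more than $Q$ queries.

### D.1 Proof of Theorem 12

Let $Y$ consist of $n$ points in $[0,1/(10n)]$, and let $X=Y\cup\{1\}$. For the partition $\{Y,\{1\}\}$, reducibility forces the singleton to be recovered. So a correct output contains the center $1$.

For $x\in Y$, consider the partition $\{Y\setminus\{x\},\{x,1\}\}$. The point $1$ is not an $\epsilon$-good center of either part. It is far from the first, and on the second it costs twice the optimum.

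The runs on the two partitions coincide unless the first run queries $x$. For uniformly random $x$, this has probability at most $2Q/n$. Hence $0.9-2Q/n\le0.1$. ∎

### D.2 Proof of Lemma 13

*Colorings.* Let $D=\lfloor g/20\rfloor$. Call a graph with lists $S_v\subseteq[g]$ *sparse* if $\deg(v)+g-|S_v|\le D$ for every vertex $v$. Sparsity is preserved when we delete a vertex and remove one color from the lists of some of its neighbors.

Let $P$ be the distribution on proper list colorings that is weighted by the $h_v$, and let $P_0$ be the uniform one. We claim that in every sparse instance, for $\ell\in S_v$,
$$P(v=\ell),\ P_0(v=\ell)\le\frac2g\qquad\text{and}\qquad\Big|\ln\frac{P(v=\ell)}{P_0(v=\ell)}\Big|\le4\beta.\tag{D.1}$$

Given all other colors, at least $0.95g$ colors are available at $v$. Since $e^{2\beta}/0.95\le2$, the first bound follows.

For the second, use induction on the number of vertices. If $u_1,\dots,u_r$ are the neighbors of $v$, then
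$$P(v=\ell)\ \propto\ h_v(\ell)\prod_{i=1}^r\big(1-P^{i,\ell}(u_i=\ell)\big).$$
Here $P^{i,\ell}$ refers to the sparse instance in which $v$ is deleted and $\ell$ is removed from the lists of $u_1,\dots,u_{i-1}$. The same identity, with unit weights, holds for $P_0$.

For $p\le2/g$, the derivative of $\ln(1-p)$ with respect to $\ln p$ is at most $4/g$ in absolute value. By induction, the logarithms of the two right-hand sides differ by at most $\beta+D\cdot16\beta/g\le1.8\beta$. Normalization at most doubles this difference, which proves (D.1).

*A more informative oracle.* After a positive answer, we reveal the common label of the two points. We also reveal the label of any point that has taken part in $D$ queries. Given the transcript, the unrevealed labels follow $P$ for a sparse instance whose edges and lists record the negative answers. Under uniform labels, they follow $P_0$ for the same instance.

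Consider a query $(x,y)$ with $x$ unrevealed. Conditioning on the label of $y$ preserves sparsity. So by (D.1), the answer is positive with probability at most $2/g$. Positive answers therefore reveal at most $4Q/g$ labels in expectation, and the second rule reveals at most $2Q/D$. Every point involved in a positive answer is revealed, which proves (a).

By (D.1), the probabilities of each outcome "positive, with label $\ell$" under $P$ and $P_0$ agree within a factor $e^{8\beta}$. The probabilities of a negative answer thus differ by $O(\beta/g)$, and both are at least $1/2$. So the outcome of one query has $\chi^2$-divergence $O(\beta^2/g)$.

Each of the at most $2Q/D+s$ other revealed labels has $\chi^2$-divergence $O(\beta^2)$. Since $\mathrm{KL}\le\chi^2$, the chain rule and the data-processing inequality prove (b). ∎

### D.3 Proof of Theorem 14

*The term $m^2$.* Let $X=\{e_1,\dots,e_m\}$ be orthonormal. Consider the partition into singletons, and the partitions in which exactly one pair is merged. All have overlap at most $4$.

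On the first partition, a correct output contains every $e_i$ as a center. That output is incorrect if $e_i$ is merged with another point. The two runs coincide unless the merged pair is queried, so $Q\ge0.8\binom m2$.

*The construction.* We first allow coincident points, and we separate them at the end. Let
$$g=\lfloor m/2\rfloor,\qquad\alpha=\sqrt{50/\kappa},\qquad\beta=4\sqrt\epsilon,\qquad s=\min\big\{g+1,\ \lceil\sqrt{g/\epsilon}\,/\alpha\rceil\big\}.$$
For sufficiently large $n$, put $M=\lceil4\epsilon\alpha^2sn/g\rceil$ and $\pi=2\epsilon M/n$. Then $\pi$ is between $8$ and $9$ times $\epsilon^2\alpha^2s/g$, so
$$g/\pi=\Omega\big(\sqrt\kappa\,(m/\epsilon)^{3/2}+\kappa m/\epsilon^2\big).$$
If $\pi>1/g$, then $g/\pi<g^2$ and the first bound suffices. So assume that $\pi\le1/g$ and $Q\le cg/\pi$ for a small absolute constant $c$. We derive a contradiction.

Let $e_0,\dots,e_g$ be orthonormal. For each $j\in[g]$, *core* $j$ consists of $M$ points at $e_j$. The *background* consists of $n$ points at $\alpha e_0$ and $n$ points at $-\alpha e_0$. We use two random partitions, each with $2g\le m$ clusters.

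- In the *base* partition, each core is a cluster. Choose $b\in\{-1,1\}^g$ uniformly. Each point at $\pm\alpha e_0$ independently joins background cluster $\ell\in[g]$ with probability proportional to $e^{\pm\beta b_\ell}$.
- The *planted* partition is obtained from the base partition. Choose $j^*\in[g]$ uniformly, and reassign each point at $\alpha e_0$ to the cluster of core $j^*$ independently with probability $\pi$.

*Regularity.* For large $g$, the average $\bar b$ of the signs satisfies $|\bar b|\le1/2$ with probability at least $0.999$. Write the centroid of background cluster $\ell$ in the base partition as $t_\ell\,\alpha e_0$. As $n\to\infty$, the law of large numbers gives
$$t_\ell\to\tanh(\beta b_\ell-\xi),\qquad\text{where }\ \xi=\operatorname{artanh}(\bar b\tanh\beta),\quad|\xi|\le\beta/2 .$$
Also $\pi\le18\epsilon^2$. So for small $\epsilon_0$ and large $n$, the following all hold with probability at least $0.99$.

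1. In the base partition, each background cluster has at most $3n/g$ points, and $b_\ell t_\ell\ge\beta/3$.
2. In both partitions, each background centroid has norm at most $\alpha/2$.
3. The number of reassigned points is between $1.5\epsilon M$ and $3\epsilon M$.

In this case, in both partitions, every point is at distance at least $\alpha/2$ from the centroid of every other cluster. Since $\operatorname{diam}(X)\le2$, the overlap is at most $48/\alpha^2<\kappa$. Thus, for each of the two partitions, with probability at least $0.89$ conditions 1–3 hold and the output is correct.

*The algorithm cannot recover all cores.* Let $\mathcal E$ be the event that, for every $j$, the output names a point of core $j$ with center $e_j$.

If $u$ points are reassigned, the planted cluster has $\|e_{j^*}-\mu\|^2=(u/M)\sigma^2$. By condition 3, $e_{j^*}$ is not an $\epsilon$-good center of it. So $\Pr[\mathcal E]\le0.11$ on the planted partition.

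The runs on the two partitions coincide unless one of the following occurs in the base run. That run is independent of $j^*$ and of the reassigned set.

- A reassigned point is compared with a point of core $j^*$. This has probability at most $Q\pi/g$.
- Two reassigned points are compared. This has probability at most $Q\pi^2\le Q\pi/g$.
- A reassigned point is involved in a positive answer. By Lemma 13(a), this has probability $O(Q\pi/g)$.

Lemma 13 applies because, in the base partition, all queries involving a core have known answers. The three probabilities sum to $O(c)$. For small $c$, we conclude that $\Pr[\mathcal E]\le0.12$ on the base partition.

*The algorithm cannot omit a core.* With probability at least $0.77$, the base partition satisfies condition 1, the output is correct, and $\mathcal E$ fails. Some core is then not recovered. It is at distance at least $1$ from all other centroids. If $I$ contains $s'$ background clusters, reducibility gives
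$$M\le\epsilon\Delta_I\le\epsilon s'\alpha^2\cdot3n/g,$$
so $s'\ge4s/3$. If $s=g+1$, this is already a contradiction. We may therefore assume that $s^2\ge g/(\epsilon\alpha^2)$.

An $\epsilon$-good center of background cluster $\ell$ lies within $\alpha\sqrt\epsilon=\alpha\beta/4$ of its centroid. By condition 1, its $e_0$-coordinate has sign $b_\ell$.

Reveal the labels of the first $s$ background points named in the output. Let $\mathcal G$ be the event that there are $s$ such points, that their labels are distinct, and that for each the $e_0$-coordinate of its center has the sign $b_\ell$ of its label. We have shown that $\Pr[\mathcal G]\ge0.77$.

If the background labels were uniform and independent of $b$, then $\mathcal G$ would have probability at most $2^{-s}$. Compare the joint laws of $b$ and the algorithm's view in these two experiments. By data processing, their divergence is at least $(0.77s-1)\ln2\ge s/3$, since $s\ge\sqrt g$ is large. By Lemma 13(b), averaged over $b$, it is at most
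$$O\big(\epsilon Q/g+\epsilon s\big)=O\Big(\frac{cg}{\epsilon\alpha^2s}+\epsilon s\Big)=O\big((c+\epsilon)s\big).$$
This is a contradiction when $c$ and $\epsilon_0$ are small.

*Distinct points.* Finally, move the points to distinct positions by an arbitrarily small perturbation that does not depend on the partition. In $\mathcal E$, replace "center $e_j$" by "center within $\zeta$ of $e_j$", where $\zeta>0$ is small enough that no such center is $\epsilon$-good for a planted cluster satisfying condition 3.

For a sufficiently small perturbation, every $\epsilon$-good center of an unmodified core is within $\zeta$ of $e_j$. The conclusions about the overlap, the signs and $s'\ge s$ all hold with slack, and the oracle's answers are unchanged. So the proof applies to the perturbed set. ∎
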